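\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ut}{\mathbf{u}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\price}{\operatorname{price}}

\title{Apportioning Harm:\\ When Can Each Agent Safely Minimize Its Own Share?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beckers, Chockler, and Halpern quantify the harm that an action causes, so that an agent can pick the least harmful action. We ask what happens when $n\ge2$ agents, choosing simultaneously under common uncertainty, all do this. We consider all rules for charging harm to agents that are unaffected by renaming or duplicating actions. A rule is \emph{safe} if some equilibrium is always within a fixed factor of the least expected joint harm. Among the rules that give the obvious verdicts when one or two agents are plain but-for causes, we characterize the safe ones and compute their factors exactly. None of them that gives the standard verdict on preemption is safe. Under the definition of Beckers et al., strict dominance can lead two agents from an arbitrarily small risk to a risk above $1/32$.

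We then show that, up to a weight for each agent, exactly one safe rule divides the whole harm, is additive in severity, and leaves each agent a way to avoid being charged for an all-or-nothing harm. With equal weights, this rule extends the Shapley value to settings that have no default action. Its factor is then $nH_n$, where $H_n$ is the $n$th harmonic number. No rule that divides the whole harm and never charges a faultless action does better.
\end{abstract}

\section{Introduction}

AI systems rarely act alone. Driverless cars share a road, trading programs share a market, and several clinical tools may act on one patient. Yet such systems are typically designed and regulated one at a time. A natural policy is to require each of them to cause as little harm as it can. For that we need a way to measure the harm that a given system causes.

Beckers, Chockler, and Halpern \cite{BCH22,BCH23} (BCH from now on) provide one. They measure harm from a \emph{default utility}, unlike Richens, Beard, and Thompson \cite{RBT22}, who measure it from a default action. They also use actual causation in place of the but-for test, so that an action can harm someone who would have suffered anyway. BCH study many victims of one decision. Here we study many decision makers, and ask whether agents that each minimize the harm they cause will together keep harm low. The following example shows where trouble starts.

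\begin{example}\label{ex:plants}
Two automated plants lie upstream of a fish farm. A discharge from either one is enough to kill the stock. Plant 1 is closer, so if both discharge, the fish are dead before the waste from plant 2 arrives. This is a case of \emph{late preemption}. The standard verdict, which BCH's definition delivers, is that plant 1 harms the farmer and plant 2 does not.

Let the loss be 1. Start with neither plant discharging, and change one decision at a time. Plant 1 decides to discharge, which raises the harm it causes by 1. Plant 2 joins it, at no cost. Plant 1 reverses its decision, which lowers the harm it causes by 1. Then plant 2 does the same. We are back where we began, but the changes recorded by the movers add up to $-1$.
\end{example}

We show that under uncertainty such fictitious gains can pay for real harm, and can do so repeatedly. The argument applies to any \emph{rule} that assigns charges to agents on the basis of a causal model, provided that renaming or duplicating actions does not affect the charges. The \emph{price} of a rule is the worst-case ratio between the expected joint harm in the best equilibrium and the least expected joint harm possible. A rule is \emph{safe} if its price is finite. This is a weak requirement: we get to choose the equilibrium, and may use a mediator to coordinate the agents. Call a rule \emph{regular} if it gives the obvious verdicts when one or two agents are plain but-for causes. We obtain four results.

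First, we characterize the safe regular rules and give a formula for the price of each (Theorem~\ref{thm:safe}).

Second, no regular rule that gives the standard verdict in Example~\ref{ex:plants} is safe (Theorem~\ref{thm:preempt}). The agents could make a bad outcome as unlikely as we please, yet iterated strict dominance makes its probability at least a fixed constant. BCH's definition is thus collectively self-defeating, in the sense of Parfit \cite{Par84}. Changing the definition of actual causation will not help as long as the verdict on preemption is kept.

Third, there is essentially one safe way to divide harm that meets three natural conditions (Theorem~\ref{thm:unique}). The shares should add up to the joint harm. They should be additive across levels of severity. And when harm is all-or-nothing, each agent should have had an action for which it would not have been charged. The only remaining freedom is a weight for each agent. The resulting \emph{repair rule} charges an agent according to how much its choice lengthens the time that the group would need to put things right. With equal weights its price is $nH_n$, where $H_n=1+\frac12+\dots+\frac1n$.

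Fourth, this price is optimal among rules that divide the whole harm and never charge an action that is best whatever the others do. If the charges may add up to more than the harm, with no single charge exceeding it, the optimal price falls to $H_n$. It is attained by multiplying harm by the degree of responsibility of Chockler and Halpern \cite{CH04}, for the members of the smallest causes only (Theorem~\ref{thm:optimal}).

Section~\ref{sec:models} reviews BCH's definition, and Section~\ref{sec:several} sets up the problem for several agents. Sections~\ref{sec:safe}--\ref{sec:resp} contain the four results. In Section~\ref{sec:compare} we compare them to work on cost sharing and blame, from which we borrow several tools. Section~\ref{sec:discussion} discusses their scope. The construction behind all our lower bounds is in the appendix.

\section{Causal Models, Actual Causality, and Harm}\label{sec:models}

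A \emph{causal model} has exogenous variables and finitely many endogenous variables. Each endogenous variable has a finite range and a structural equation that gives its value in terms of the other variables. We assume that the dependencies are acyclic. A \emph{context} $\vec u$ assigns values to the exogenous variables, and thereby determines all the others. The intervention $Y\gets y$ replaces the equation for $Y$ by the constant $y$. A \emph{causal utility model} $M$ also has an endogenous outcome variable $O$, a real utility function $\ut$ on its values, and a default utility $d$.

BCH use the modified Halpern--Pearl definition of causality \cite{HP05,Hal16}. For a single variable, its minimality condition holds automatically, and their definition comes to the following.

\begin{definition}\label{def:qh}
Suppose that $X=x$ and $O=o$ in $(M,\vec u)$. Then $X=x$ \emph{causes $O=o$ rather than $O=o'$}, where $o'\ne o$, if setting $X$ to some other value, while holding some set of other variables at their actual values, results in $O=o'$. The \emph{quantitative harm} $QH(M,\vec u,X)$ is the maximum over all such $o'$ of
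\[
\max\bigl(0,\ \min(d,\ut(o'))-\ut(o)\bigr),
\]
and is 0 if there is no such $o'$.
\end{definition}

If no variables may be held fixed, we get \emph{but-for} causation and but-for harm.

\section{Harm When Several Agents Act}\label{sec:several}

Fix a set $N=\{1,\dots,n\}$ of agents, with $n\ge2$. A \emph{situation} $\sigma$ consists of a causal utility model, a context, and distinct endogenous variables $X_1,\dots,X_n$ other than $O$. Agent $i$ sets $X_i$ by intervention, so we omit its equation. The range $A_i$ of $X_i$ is the agent's set of \emph{actions}. A \emph{profile} is an element $x$ of $A=A_1\times\dots\times A_n$, and $(y_i,x_{-i})$ is the result of replacing $x_i$ by $y_i$. Let $U(x)$ be the utility of the outcome under $x$, and let $U^*=\max_xU(x)$. The \emph{joint harm} of $x$ is
\[
J_\sigma(x)=\min(d,U^*)-\min(d,U(x)).
\]
This is the but-for harm of the profile, viewed as one decision. If some profile attains the default, it is just the amount by which $x$ falls short of the default. We call $x$ \emph{harmless} if $J_\sigma(x)=0$. Every situation has a harmless profile. We drop $\sigma$ from the notation when it is clear.

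Given finite sets $A_i'$ and surjections $\pi_i:A_i'\to A_i$, we get a new situation by giving $X_i$ the range $A'_i$ and replacing $X_i$ by $\pi_i(X_i)$ in every equation. We call it a \emph{copy} of $\sigma$. It differs from $\sigma$ only in that actions have been renamed or duplicated. Its joint harm at $x$ is $J_\sigma(\pi(x))$.

\begin{definition}
A \emph{rule} $h$ assigns a \emph{charge} $h_i^\sigma(x)\ge0$ to each agent $i$, for each situation $\sigma$ and profile $x$, in such a way that the charge to $i$ at $x$ in a copy of $\sigma$ is $h_i^\sigma(\pi(x))$.
\end{definition}

A rule may use all of the causal structure. The \emph{BCH rule} charges agent $i$ the quantitative harm caused by $X_i$ once the actions have been set to $x$. The \emph{but-for rule} charges it $D_iJ(x)$, where for a function $f$ on profiles we write
\[
D_if(x)=f(x)-\min_{y_i\in A_i}f(y_i,x_{-i}).
\]

In all our examples with a binary outcome, $O=1$ is the bad outcome and has utility 0, while $O=0$ has the default utility 1. For a nonempty set $S$ of agents, let $\kappa_S$ be the situation in which the members of $S$ have actions $\{0,1\}$, the other agents have one action each, and $O=\bigwedge_{i\in S}X_i$.

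\begin{definition}
A rule is \emph{regular} if, for every set $S$ of one or two agents, each $i\in S$ is charged a positive amount $c_i^S$ in $\kappa_S$ when the bad outcome occurs, and nothing otherwise.
\end{definition}

The BCH rule and the but-for rule are both regular, with $c_i^S=1$.

A \emph{problem} $P$ is a probability distribution on finitely many situations with the same action sets. Thus the agents may be unsure of both the context and the equations. We write $h_i^P(x)$ and $J_P(x)$ for the expected charge and the expected joint harm. The agents choose simultaneously, and agent $i$ tries to minimize $h_i^P$. It is convenient to allow nonnegative weights with any positive sum in place of probabilities. Normalizing them changes neither the agents' preferences nor the ratios below.

A \emph{pure equilibrium} is a profile at which no agent can lower its expected charge by changing its own action. A \emph{correlated equilibrium} is a distribution on profiles such that no agent, on being told its own component, can do so.

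\begin{definition}
The \emph{price} of $h$ is the infimum of the numbers $C$ such that every problem $P$ has a correlated equilibrium whose expected joint harm is at most $C\min_xJ_P(x)$. The rule is \emph{safe} if its price is finite.
\end{definition}

This is a version of the price of stability \cite{ADK08}. Our upper bounds are all achieved by pure equilibria. Our lower bounds come from problems in which iterated deletion of strictly dominated actions already forces the harm. A correlated equilibrium never uses a deleted action, since the first of its actions to be deleted would admit a profitable deviation. So the results are the same for pure, mixed, and correlated equilibria.

\section{When Is It Safe to Minimize Harm?}\label{sec:safe}

It turns out that a regular rule is safe exactly when all the agents are in effect minimizing one common quantity, and that quantity is comparable to the joint harm.

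\begin{theorem}\label{thm:safe}
A regular rule $h$ is safe if and only if there are weights $\lambda_1,\dots,\lambda_n>0$, constants $0<\alpha_-\le\alpha_+<\infty$, and for each situation $\sigma$ a function $\Phi_\sigma$ on its profiles, such that:
\begin{description}
\item[\rm P1.] $h_i^\sigma(x)-h_i^\sigma(y)=\lambda_i(\Phi_\sigma(x)-\Phi_\sigma(y))$ whenever $x_{-i}=y_{-i}$.
\item[\rm P2.] $\alpha_-J_\sigma\le\Phi_\sigma\le\alpha_+J_\sigma$.
\end{description}
In that case, with $(\sigma,x)$ ranging over all pairs for which $J_\sigma(x)>0$,
\begin{equation}\label{eq:price}
\price(h)=\frac{\sup\ \Phi_\sigma(x)/J_\sigma(x)}{\inf\ \Phi_\sigma(x)/J_\sigma(x)}.
\end{equation}
\end{theorem}

P1 says that $\Phi_\sigma$ is a \emph{weighted potential} \cite{MS96}. That P1 and P2 suffice is a standard argument \cite{ADK08}. The work lies in the converse and in the exact formula, for which we generalize the bookkeeping of Example~\ref{ex:plants}.

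Given a regular rule, put
\begin{equation}\label{eq:weights}
\lambda_1=1,\qquad \lambda_j=c_j^{\{1,j\}}\big/c_1^{\{1,j\}}\quad(j\ne1).
\end{equation}
A \emph{walk} $w$ in $\sigma$ is a sequence of profiles $y^0,\dots,y^\ell$, together with \emph{movers} $i_1,\dots,i_\ell$, such that $y^{t}$ and $y^{t-1}$ differ at most in the action of $i_t$. Its cost is
\[
\cost(w)=\sum_{t=1}^{\ell}\frac{h^\sigma_{i_t}(y^t)-h^\sigma_{i_t}(y^{t-1})}{\lambda_{i_t}}.
\]
Any two profiles are joined by a walk, and reversing a walk negates its cost. The next lemma says that agents can be made to carry out any list of walks of negative total cost, as many times as we like.

\begin{lemma}\label{lem:cascade}
Let $h$ be regular. For $r=1,\dots,k$, let $w_r$ be a walk from $a^r$ to $b^r$ in a situation $\sigma_r$, and let $m_r>0$. Suppose that $\sum_rm_r\cost(w_r)<0$. Then there are constants $B,\eta>0$ such that, for every integer $R\ge1$, there is a problem $P$ with profiles $x^-$ and $x^+$ satisfying:
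\begin{description}
\item[\rm C1.] $P$ consists of copies of the $\sigma_r$ and of the $\kappa_S$ with $|S|\le2$. Its total weight and the number of actions of each agent are at most $BR$.
\item[\rm C2.] Iterated deletion of strictly dominated actions leaves only $x^+$.
\item[\rm C3.] $J_P(x^-)\le R\sum_rm_rJ_{\sigma_r}(a^r)+B$.
\item[\rm C4.] $J_P(x^+)\ge R\sum_rm_rJ_{\sigma_r}(b^r)+\eta R$, and $h_i^P(x^+)\ge\eta R$ for every $i$.
\end{description}
\end{lemma}

We prove the lemma in the appendix, and use it now.

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Suppose that P1 and P2 hold. Given a problem $P$, let $\Phi_P$ be the expectation of $\Phi_\sigma$, and let $x$ minimize $\Phi_P$. By P1, $x$ is a pure equilibrium. By P2, for every $y$,
\[
\alpha_-J_P(x)\le\Phi_P(x)\le\Phi_P(y)\le\alpha_+J_P(y).
\]
So $h$ is safe. Taking the best constants in P2 gives ``$\le$'' in \eqref{eq:price}.

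Conversely, suppose that $h$ is safe, and take the weights \eqref{eq:weights}. A walk that starts at a harmless profile has nonnegative cost. Otherwise Lemma~\ref{lem:cascade}, with $k=1$, would give problems in which $J_P(x^-)\le B$ while the only equilibrium has joint harm at least $\eta R$. A walk between two harmless profiles therefore has cost 0, since the same applies to its reversal.

It follows that all walks from harmless profiles to a given profile $x$ have the same cost: follow one of them and then the reversal of another. Let $\Phi_\sigma(x)$ be this cost. Then $\Phi_\sigma$ is nonnegative and vanishes at harmless profiles. Extending a walk by one step gives P1.

Now take two pairs $(\sigma,a)$ and $(\sigma',b)$ with positive joint harm, and suppose that $m>0$ satisfies $m\Phi_{\sigma'}(b)<\Phi_\sigma(a)$. Apply Lemma~\ref{lem:cascade} to a walk in $\sigma$ from $a$ to a harmless profile, with weight 1, and a walk in $\sigma'$ from a harmless profile to $b$, with weight $m$. Letting $R\to\infty$ gives
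\[
\price(h)\ge m\,J_{\sigma'}(b)/J_\sigma(a).
\]
By regularity, $\Phi_\sigma(a)>0$ when $a$ is the harmful profile of $\kappa_{\{1\}}$. Hence $\Phi_{\sigma'}(b)$ cannot be 0, since $m$ could then be arbitrarily large. So $\Phi$ is positive wherever $J$ is. For arbitrary pairs as above, we can now let $m$ increase to $\Phi_\sigma(a)/\Phi_{\sigma'}(b)$, and obtain
\[
\price(h)\ge\frac{\Phi_\sigma(a)/J_\sigma(a)}{\Phi_{\sigma'}(b)/J_{\sigma'}(b)}.
\]
This proves P2 and ``$\ge$'' in \eqref{eq:price}.

Finally, suppose that $(\lambda',\Phi')$ also satisfies P1 and P2. Applying these to $\kappa_{\{1,j\}}$ gives $\lambda'_j=\lambda'_1\lambda_j$. Summing P1 along a walk from a harmless profile then gives $\Phi=\lambda_1'\Phi'$. So \eqref{eq:price} does not depend on the choice of weights and potentials.
\end{proof}

The but-for rule has $\Phi=J$, and hence price 1. To see what happens with actual causation, we model Example~\ref{ex:plants} in the usual way \cite{HP05}. Let $X_i=1$ mean that plant $i$ discharges, and let $Y_i=1$ mean that its waste reaches living fish. The equations are
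\[
Y_1=X_1,\qquad Y_2=X_2\wedge\neg Y_1,\qquad O=Y_1\vee Y_2.
\]
Any other agents have a single action. Call this situation $\rho$.

\begin{definition}
A rule \emph{respects preemption} if, in $\rho$, a plant that does not discharge is charged nothing, $h_1(1,1)\ge h_1(1,0)$, and $h_2(1,1)<h_2(0,1)$.
\end{definition}

That is, an idle backup does not excuse plant 1, while being preempted excuses plant 2 at least in part. The BCH rule respects preemption. A plant that discharges alone is a but-for cause, and is charged 1. At $(1,1)$, plant 1 is a cause, as we see by holding $Y_2$ at 0. Plant 2 is not a cause when $X_1=1$, since it cannot affect $Y_1$. And plant 1 is not a cause at $(0,1)$: setting $X_1$ to 1 makes $Y_1=1$ unless $Y_1$ is held at 0, in which case $Y_2=1$.

\begin{theorem}\label{thm:preempt}
No regular rule that respects preemption is safe. Indeed, for each such rule there is a $c>0$ such that, for every $\epsilon\in(0,1)$, there is a problem with $O(1/\epsilon)$ actions per agent and the following properties.
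\begin{enumerate}
\item[(a)] In every situation the outcome is binary, and some profile avoids the bad outcome.
\item[(b)] At some profile, the bad outcome has probability at most $\epsilon$.
\item[(c)] Only one profile survives iterated deletion of strictly dominated actions. There the bad outcome has probability at least $c$, and every agent's expected charge is at least $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
The walk $(0,0),(1,0),(1,1),(0,1),(0,0)$ in $\rho$ starts at a harmless profile and has cost
\begin{equation}\label{eq:cycle}
\frac{h_1(1,0)-h_1(1,1)}{\lambda_1}+\frac{h_2(1,1)-h_2(0,1)}{\lambda_2}<0.
\end{equation}
Apply Lemma~\ref{lem:cascade} to it. By C1, (a) holds, and joint harm is the indicator of the bad outcome. The total weight is at most $BR$, and by C4 it is at least $\eta R$. After normalizing, the bad outcome has probability at most $B/(\eta R)$ at $x^-$, and (c) holds with $c=\eta/B$. Take $R=\lceil B/(\eta\epsilon)\rceil$.
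\end{proof}

For the BCH rule and two agents, Example~\ref{ex:numbers} in the appendix gives explicit problems in which the risk rises from $3/(32R-6)$ to more than $1/32$. It matters that there are several agents. For a lone agent who can attain the default in each situation, quantitative harm equals joint harm, so minimizing it is optimal.

Nor does it help to take preemption into account only slightly. Suppose that a regular rule has $\lambda_1=\lambda_2$ and $h_1(1,0)=h_2(0,1)$, and charges nothing for not discharging. Applying \eqref{eq:cycle} in both directions shows that safety forces $h_1(1,1)=h_2(1,1)$.

\section{Dividing Harm Without a Default Action}\label{sec:divide}

The but-for rule is safe, but it charges nobody when both plants discharge. If charges are to pay for compensation, or to say who must answer for a loss, we want more. Call a situation \emph{all-or-nothing} if its joint harm takes at most one nonzero value. We consider three conditions on a rule.

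\begin{description}
\item[\rm D1.] (\emph{Exactness}) $\sum_ih_i^\sigma(x)=J_\sigma(x)$.
\item[\rm D2.] (\emph{Avoidability}) If $\sigma$ is all-or-nothing, then for every $i$ and $x$ there is an action $y_i$ with $h_i^\sigma(y_i,x_{-i})=0$.
\item[\rm D3.] (\emph{Additivity}) For $v<d$, let $\sigma'$ be $\sigma$ with the default lowered to $v$, and let $\sigma''$ be $\sigma$ with $\ut$ replaced by $\max(\ut,v)$. Then $h^\sigma=h^{\sigma'}+h^{\sigma''}$.
\end{description}

D2 says that we can always tell an agent who is charged what it should have done instead. D3 says that the parts of a loss below and above a level $v$ can be assessed separately. Joint harm is additive in this sense, and so is the BCH rule.

To define the rule that meets these conditions, fix weights $\lambda_i>0$ with sum $\Lambda$, and write $\mathcal Lf=\sum_i\lambda_iD_if$. Let $Z_1,\dots,Z_n$ be independent exponential random variables with rates $\lambda_i$. Put $e(S)=\mathbb E\max_{i\in S}Z_i$, with $e(\emptyset)=0$. Conditioning on which $Z_i$ is smallest, and using memorylessness, gives
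\begin{equation}\label{eq:e}
\sum_{i\in S}\lambda_i\bigl(e(S)-e(S\setminus\{i\})\bigr)=1\qquad(S\ne\emptyset).
\end{equation}

\begin{lemma}\label{lem:repair}
Let $G$ be a nonempty set of profiles.
\begin{enumerate}
\item[(a)] If $f\le g$ on $G$, and $\mathcal Lf\le1\le\mathcal Lg$ outside $G$, then $f\le g$ everywhere.
\item[(b)] There is a unique function $\tau_G$ such that $\tau_G=0$ on $G$ and $\mathcal L\tau_G=1$ outside $G$. Outside $G$, it satisfies $1/\Lambda\le\tau_G\le e(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $0<\theta<1$, and let $x$ maximize $\theta f-g$. Then $\theta(f(x)-f(y))\ge g(x)-g(y)$ for all $y$, so $\theta\mathcal Lf(x)\ge\mathcal Lg(x)$. This is impossible outside $G$. So $\theta f-g$ attains its maximum on $G$. Now let $\theta\to1$.

(b) Uniqueness follows from (a). The solutions are the fixed points of the map $F$ given by $Ff=0$ on $G$ and
\begin{equation}\label{eq:bellman}
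Ff(x)=\frac1\Lambda+\sum_i\frac{\lambda_i}{\Lambda}\min_{y_i}f(y_i,x_{-i})\qquad(x\notin G).
\end{equation}
Pick $z\in G$ and let $g(x)=e(\{i:x_i\ne z_i\})$. Since $e$ is monotone, \eqref{eq:e} says that $\mathcal Lg=1$ except at $z$. Hence $Fg\le g$. The map $F$ is monotone and continuous, and $F0\ge0$. So the iterates of $F$ starting from 0 increase to a fixed point between 0 and $g\le e(N)$. By \eqref{eq:bellman}, it is at least $1/\Lambda$ outside $G$.
\end{proof}

Equation \eqref{eq:bellman} has a simple reading. Imagine that agent $i$ gets chances to revise its action at random times, at rate $\lambda_i$, and that the agents cooperate to reach $G$. Then $\tau_G(x)$ is the least expected time that they need, starting from $x$. The quantity $D_i\tau_G(x)$ is the time that agent $i$ could have saved them by choosing differently.

\begin{definition}\label{def:repair}
Given a situation, let $G(v)=\{y:U(y)\ge v\}$. The \emph{repair rule} with weights $\lambda$ is
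\[
h_i(x)=\lambda_i\int_{-\infty}^{\min(d,U^*)}D_i\tau_{G(v)}(x)\,dv.
\]
\end{definition}

The integral is a finite sum, since $G(v)$ takes finitely many values and $\tau_A=0$. This is indeed a rule, because uniqueness gives $\tau_{\pi^{-1}(G)}=\tau_G\circ\pi$ in a copy. It depends only on the ratios of the weights.

\begin{theorem}\label{thm:unique}
A rule is safe and satisfies D1--D3 if and only if it is a repair rule. The price of the repair rule with weights $\lambda$ is $\Lambda\,e(N)$. This is at least $nH_n$, with equality if and only if the weights are equal.
\end{theorem}

The theorem assumes neither symmetry nor regularity, and it does not assume that the rule ignores the mechanisms between the actions and the outcome. Regularity comes from the following observation.

\begin{lemma}\label{lem:regular}
Suppose that a safe rule charges nothing at harmless profiles, and charges each agent $i$ a positive amount for the bad outcome in $\kappa_{\{i\}}$. Then it is regular.
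\end{lemma}

\begin{proof}
Suppose that $i$ is charged nothing for the bad outcome in $\kappa_{\{i,j\}}$. Give $i$ and $j$ the actions $\{0,1\}$, and give the others one action each. Take two copies of $\kappa_{\{i,j\}}$, each of weight 1, which are bad when $(x_i,x_j)$ is $(1,1)$ and $(1,0)$, respectively. Add a copy of $\kappa_{\{i\}}$, of weight $\epsilon$, which is bad when $x_i=0$. For agent $i$, action 1 strictly dominates action 0. So every equilibrium has joint harm 1, although $\epsilon$ is possible. As $\epsilon>0$ is arbitrary, this contradicts safety.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
First consider a repair rule. All integrals are over $v\le\min(d,U^*)$. For such $v$,
\begin{equation}\label{eq:layers}
G(v)=\{y:J(y)\le\min(d,U^*)-v\},\qquad\text{so}\qquad J(x)=\int\mathbf 1[x\notin G(v)]\,dv.
\end{equation}
Since $\tau_G$ is nonnegative, $\mathcal L\tau_G=0$ on $G$. As $\mathcal L\tau_G=1$ elsewhere, D1 follows from \eqref{eq:layers}. If $J$ takes values in $\{0,\ell\}$, and $G$ is the set of harmless profiles, then \eqref{eq:layers} gives
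\begin{equation}\label{eq:simple}
h_i=\ell\lambda_iD_i\tau_G.
\end{equation}
An action that minimizes $\tau_G(\cdot,x_{-i})$ is then charged nothing, which proves D2. D3 amounts to splitting the integral at the given level.

Let $\Phi=\int\tau_{G(v)}\,dv$. P1 holds because $D_if(x)-D_if(y)=f(x)-f(y)$ whenever $x_{-i}=y_{-i}$. By Lemma~\ref{lem:repair}(b) and \eqref{eq:layers},
\[
J/\Lambda\le\Phi\le e(N)J,
\]
so P2 holds too. The rule is regular, with $c_i^S=\lambda_i/\sum_{j\in S}\lambda_j$. The lower bound on $\Phi$ is attained at $(1,\dots,1)$ in $\kappa_N$. Let $\delta$ be the situation with binary actions and $O=X_1\vee\dots\vee X_n$. By \eqref{eq:e}, the upper bound is attained at $(1,\dots,1)$ in $\delta$. So by Theorem~\ref{thm:safe}, the price is $\Lambda e(N)$.

To minimize this price, scale the weights so that $\Lambda=n$, and note that
\[
e(N)=\int_0^\infty\Bigl(1-\prod_i\bigl(1-\exp(-\lambda_it)\bigr)\Bigr)dt.
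\]
For $t>0$, the function $s\mapsto\log(1-\exp(-st))$ is strictly concave. So the product is largest exactly when every $\lambda_i$ is 1. In that case \eqref{eq:e} gives $e(N)=H_n$.

For the converse, let $h$ be safe and satisfy D1--D3. By D1, nothing is charged at harmless profiles. By D2, the agents other than $i$ are charged nothing in $\kappa_{\{i\}}$, so $i$ is charged 1 for the bad outcome. By Lemma~\ref{lem:regular}, $h$ is regular, and Theorem~\ref{thm:safe} supplies weights $\lambda$ and potentials $\Phi_\sigma$. We claim that $h$ is the repair rule with these weights.

If $J_\sigma$ is identically 0, then both rules vanish. Suppose that it takes the values 0 and $\ell>0$, and let $G$ be the set of harmless profiles. By P1, $h_i-\lambda_i\Phi$ does not depend on the action of $i$. By D2, the minimum of $h_i$ over that action is 0. Therefore $h_i=\lambda_iD_i\Phi$. Now D1 says that $\mathcal L\Phi=\ell$ outside $G$, and P2 says that $\Phi=0$ on $G$. By Lemma~\ref{lem:repair}(b), $\Phi=\ell\tau_G$. So $h$ satisfies \eqref{eq:simple}, and the two rules agree on all-or-nothing situations.

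For a general situation, we use induction on the number of values below $d$ that $U$ takes. If there is at most one, the situation is all-or-nothing. Otherwise, apply D3 at the second lowest of these values. Both $\sigma'$ and $\sigma''$ have fewer such values, and both rules satisfy D3, so the rules agree on $\sigma$.
\end{proof}

The repair rule has further properties that we did not ask for. Call an action $z_i$ \emph{faultless} in a situation if $J(z_i,y_{-i})\le J(y)$ for every profile $y$. Not discharging is faultless in Example~\ref{ex:plants}. Consider one more condition.

\begin{description}
\item[\rm D4.] (\emph{Innocence}) An agent who takes a faultless action is charged nothing.
\end{description}

\begin{proposition}\label{prop:properties}
The repair rule with equal weights satisfies D4, and charges each agent at least $1/n$ of its but-for harm. If every agent $i$ has a faultless action $z_i$, then the charges at $x$ are the Shapley value of the cooperative game $S\mapsto J(x_S,z_{N\setminus S})$.
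\end{proposition}

\begin{proof}
Take every $\lambda_i$ to be 1. Let $z_i$ be faultless, let $G=G(v)$ for some $v\le\min(d,U^*)$, and put $f(y)=\tau_G(z_i,y_{-i})$. By \eqref{eq:layers}, $f=0$ on $G$. Since $D_if=0$, we have $\mathcal Lf(y)\le\mathcal L\tau_G(z_i,y_{-i})\le1$. Lemma~\ref{lem:repair}(a) gives $f\le\tau_G$. That is, $D_i\tau_G=0$ whenever $i$ plays $z_i$, which proves D4.

If $x\notin G(v)$ and agent $i$ could reach $G(v)$ on its own, then $D_i\tau_{G(v)}(x)=\tau_{G(v)}(x)\ge1/n$. Such levels $v$ form an interval of length $D_iJ(x)$, which proves the second claim.

For the last claim, put $Q(S)=\Phi(x_S,z_{N\setminus S})$. The profile $z$ is harmless, so $Q(\emptyset)=0$. By P1 and D4, the charge at $(x_S,z_{N\setminus S})$ is $Q(S)-Q(S\setminus\{i\})$ for $i\in S$, and 0 for the others. By D1, these differences sum to the worth of $S$. Hart and Mas-Colell \cite{HM89} show that for a function $Q$ with these two properties, $Q(N)-Q(N\setminus\{i\})$ is the Shapley value of player $i$.
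\end{proof}

So each plant is charged $1/2$ when both discharge. What is new is the treatment of situations in which no action can serve as a default.

\begin{example}\label{ex:convention}
Three vehicles must each adopt one of two conventions for giving way. A collision, with harm 1, occurs unless all three agree. By symmetry, $\tau_G$ has the same value at all six harmful profiles, and with unit weights this value is 1. So the repair rule charges the whole harm to the vehicle that differs from the other two.

Suppose that we instead take the Shapley value of the game in which the worth of a group is the harm that it could have prevented. This charges $2/3$ to the odd vehicle and $1/6$ to each of the others. Thus, once vehicles 2 and 3 disagree, vehicle 1 is charged $1/6$ no matter what it does, in violation of D2.
\end{example}

\section{Harm vs.\ Responsibility}\label{sec:resp}

BCH do not require the harms caused by different agents to add up to the joint harm. Two but-for causes of a loss each cause all of it. This suggests weakening D1 to the following.

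\begin{description}
\item[\rm D1$'$.] (\emph{Coverage}) $\max_ih_i^\sigma(x)\le J_\sigma(x)\le\sum_ih_i^\sigma(x)$.
\end{description}

A natural candidate is to multiply harm by the \emph{degree of responsibility} \cite{CH04,Hal16}. When a binary outcome depends directly on the actions, the causes of a bad outcome among the actions correspond to the minimal sets of agents that could have prevented it. An agent's degree of responsibility is $1/k$ if the smallest such set containing it has size $k$, and 0 if there is none. Used as it stands, this is not safe.

\begin{example}
Let $n=3$ and $O=X_1\wedge(X_2\vee X_3)$. The degrees of responsibility are $(1,\frac12,\frac12)$ at $(1,1,1)$ and $(1,1,0)$ at $(1,1,0)$. The weights \eqref{eq:weights} are all 1. The walk $(0,1,1),(1,1,1),(1,1,0),(0,1,0)$ starts at a harmless profile and has cost $1-\frac12-1<0$. By Lemma~\ref{lem:cascade}, the price is infinite, even though no preemption is involved.
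\end{example}

The remedy is to charge only the most responsible agents. For a nonempty set $G$ of profiles, let $k_G(x)$ be the least number of agents who must change their actions to get from $x$ into $G$. The \emph{responsibility rule} is obtained from Definition~\ref{def:repair} by taking every $\lambda_i$ to be 1 and replacing $\tau_G(x)$ by $\psi_G(x)=H_{k_G(x)}$, where $H_0=0$.

Suppose that $k_G(x)=k>0$. One agent can lower this number by at most 1, and can do so exactly when some nearest profile in $G$ requires it to change its action. So $D_i\psi_G(x)$ is $1/k$ if $i$ belongs to a smallest set of agents that could have reached $G$, and is 0 otherwise.

\begin{theorem}\label{thm:optimal}
Among the rules satisfying D1 and D4, the least price is $nH_n$, and the repair rule with equal weights attains it. Among the rules satisfying D1$\,'$ and D4, the least price is $H_n$, and the responsibility rule attains it. The responsibility rule also satisfies D2 and D3.
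\end{theorem}

\begin{proof}
The claims about the repair rule were proved above. The responsibility rule is a rule, since $k_{\pi^{-1}(G)}=k_G\circ\pi$ in a copy. If $k_G(x)=k>0$, then $D_i\psi_G(x)$ is $1/k$ for at least $k$ agents and 0 for the rest. Together with \eqref{eq:layers}, this gives D1$'$. A nearest profile in $G(v)$ never changes a faultless action, since undoing the change would give a nearer one. This gives D4. D2, D3, and P1 follow as for the repair rule, with $\Phi=\int\psi_{G(v)}\,dv$. The rule is regular and $J\le\Phi\le H_nJ$, so its price is at most $H_n$.

For the lower bounds, let $h$ be a safe rule that satisfies D1$'$ and D4. (Note that D1 implies D1$'$.) An agent's only action is faultless, so Lemma~\ref{lem:regular} applies, and Theorem~\ref{thm:safe} supplies $\lambda$ and $\Phi$.

In the disjunctive situation $\delta$, action 0 is faultless. Let $Q(S)$ be the value of $\Phi_\delta$ when exactly the agents in $S$ play 1. Then $Q(\emptyset)=0$, and P1, D4, and D1$'$ give
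\[
\sum_{i\in S}\lambda_i\bigl(Q(S)-Q(S\setminus\{i\})\bigr)\ge1\qquad(S\neq\emptyset).
\]
Comparing this with \eqref{eq:e}, we get $Q(S)\ge e(S)$ by induction on $|S|$.

In $\kappa_N$, let $q$ be the potential of the harmful profile. By P1, agent $i$ is charged $\lambda_iq$ there. So $\Lambda q\le n$ under D1$'$, and $\Lambda q=1$ under D1. By \eqref{eq:price} and the last claim of Theorem~\ref{thm:unique},
\[
\price(h)\ge\frac{Q(N)}{q}\ge\frac{\Lambda e(N)}{\Lambda q}\ge\frac{nH_n}{\Lambda q}.
\]
This gives both bounds.
\end{proof}

\section{Comparison to Work on Cost Sharing and Blame}\label{sec:compare}

The closest technical work is on cost-sharing games, in which each agent chooses resources and the cost of a resource is divided among its users. Chen, Roughgarden, and Valiant \cite{CRV10} and Gopalakrishnan, Marden, and Wierman \cite{GMW14} show that a sharing rule guarantees a \emph{pure} equilibrium only if it is a generalized weighted Shapley value, and so gives rise to a form of potential. Klimm and Schmand \cite{KS15} use this characterization to show that, for general costs, the best price of stability of a uniform budget-balanced rule is of order $nH_n$. The bound $H_n$ and its proof by a potential go back to Anshelevich et al.\ \cite{ADK08}. Testing for a potential by summing along closed walks is due to Monderer and Shapley \cite{MS96}.

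Our results differ in two ways. First, we derive the potential from a bound on harm, with no assumption that pure equilibria exist. A rule without pure equilibria might have had perfectly good mixed or correlated ones. Theorem~\ref{thm:safe} shows that a regular rule without a potential fails even then. The unraveling argument that shows this is in the spirit of the electronic mail game \cite{Rub89} and the traveler's dilemma \cite{Bas94}.

Second, cost sharing has a default action built in, namely not using the resource. The potential of Hart and Mas-Colell \cite{HM89} is computed by recursion toward that action. In BCH's framework there is only a default utility. There may be many harmless profiles, far apart from one another, and which action is best depends on what the others do. Lemma~\ref{lem:repair} replaces the recursion by a Bellman equation, which we solve by standard methods of dynamic programming. Safety supplies its boundary condition, by forcing the potential to take the same value at all harmless profiles.

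The Shapley value has been used to apportion legal damages \cite{FD16} and to apportion blame or responsibility \cite{FH19,TSR21,BFM21,MN26}. In particular, Triantafyllou, Singla, and Radanovic \cite{TSR21} show that a symmetric and exact attribution that spares non-contributors must sometimes increase the blame of an agent who does not worsen the outcome. Our prices quantify how far such misalignment can take the agents. The Shapley rule in Example~\ref{ex:convention} is their formula, applied one situation at a time. It has the potential
\[
\sum_{S\subsetneq N}\frac{|S|!\,(n-|S|-1)!}{n!}\ \min_{y_S}J(y_S,x_{N\setminus S}),
\]
which lies between $J(x)/n$ and $H_nJ(x)$. So it is safe as well, and it is avoidability that separates it from the repair rule. Finally, Gudmundsson et al.\ \cite{GHMR26} design efficient liability rules for losses that spread along a network. Their agents know the losses when they choose, whereas our lower bounds rely on uncertainty about the situation.

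\section{Discussion and Conclusion}\label{sec:discussion}

A definition of harm can be used to judge what happened, or to guide what agents do. Our results do not dispute BCH's judgments. They show that, once there are several agents, the standard judgment about preemption cannot also serve as each agent's objective without allowing an unbounded loss relative to the optimum. BCH close by calling for an account that joins harm with blame. Theorems~\ref{thm:unique} and~\ref{thm:optimal} contribute the part of such an account that concerns incentives. They leave out intentions and beliefs.

The upper bounds use only that the weights on situations are nonnegative and common to the agents. They therefore continue to hold if harm is summed over many victims, or if a common probability weighting is applied to both charges and joint harm. They do not cover BCH's penalty for disproportionate harm to a group, which is not additive.

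Two restrictions cannot be removed. Consider a situation in which two agents have binary actions, the others have one action, and $J(1,1)=0$, $J(0,0)=\epsilon$, and $J(0,1)=J(1,0)=1$. For a safe regular rule and small $\epsilon>0$, P1 and P2 imply that $(0,0)$ is an equilibrium. So no such rule can guarantee that \emph{every} equilibrium is within a fixed factor of the optimum. If the rule also satisfies D1, then someone is charged at $(0,0)$, and has no action that would be charged less. So D2 cannot be demanded of all graded harms. The repair rule meets it one level of severity at a time.

Other restrictions invite further work. Our agents move simultaneously and share their beliefs. The problems in our lower bounds are constructed for the purpose, and their action sets grow with the ratio to be achieved. It would be useful to know on which natural classes of causal models the BCH rule is safe. Computing the repair rule from \eqref{eq:bellman} involves every profile, so we would also like to know when it can be approximated efficiently.

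\appendix

\section{Turning Fictitious Gains into Real Harm}

Here we prove Lemma~\ref{lem:cascade}. We lay out many repetitions of the given walks as one long sequence of steps, and let each agent choose how many of its own steps to take. We then add conjunctive situations that spread the total gain evenly over the steps, so that each step is worth taking once the earlier ones have been taken.

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
\emph{The steps.} We first modify the walks without changing their costs or endpoints. At the start of each $w_r$, insert a walk that visits every profile of $\sigma_r$, followed by its reversal. Then insert idle steps, in which the mover keeps its action, so that the movers of each walk run through the pattern
\[
1,2,1,3,\dots,1,n
\]
a positive whole number of times. Let $L$ be the total length of the modified walks. List $w_1,\dots,w_k$ in order, and repeat the list $R$ times. This gives steps $t=1,\dots,RL$, grouped into $kR$ \emph{stages}, one for each occurrence of a walk. Let $i(t)$ be the mover at step $t$. Any two consecutive movers form a set $\{1,j\}$ with $j\ne1$.

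If step $t$ belongs to an occurrence of $w_r$, let $g_t$ be $m_r$ times its cost. Define $\gamma>0$ by $\sum_{t=1}^Lg_t=-2\gamma L$, and define
\begin{equation}\label{eq:beta}
\beta_t=\beta_{t-1}-g_t-2\gamma.
\end{equation}
Both $g_t$ and $\beta_t$ have period $L$. So we can choose $\beta_0$, independently of $R$, such that every $\beta_t$ is nonnegative. Let $\Delta$ be the maximum of $m_rh_i^{\sigma_r}(y)/\lambda_i$ over all $r$, $i$, and $y$, and fix
\[
K>\Delta+\max_t\beta_t+\gamma.
\]

\emph{The actions.} The actions of agent $i$ are 0 and the numbers $t$ with $i(t)=i$. We say that step $t$ is \emph{taken} at a profile $x$ if $x_{i(t)}\ge t$. Let $x^-$ be the profile at which no step is taken, and $x^+$ the profile at which every step is taken.

\emph{The situations.} The problem $P$ has four kinds of situations.
\begin{enumerate}
\item \emph{Stages.} Consider a stage that occupies steps $t_0+1,\dots,t_0+\ell$ and comes from the walk $y^0,\dots,y^\ell$ in $\sigma_r$. Put $y(t)=y^0$ for $t\le t_0$, put $y(t)=y^{t-t_0}$ during the stage, and put $y(t)=y^\ell$ afterward. Include, with weight $m_r$, the copy of $\sigma_r$ given by $\pi_i(x_i)=y(x_i)_i$. Each $\pi_i$ is onto, since the walk visits every profile and only a step of $i$ can change the action of $i$.

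\item \emph{Delays.} For $1\le t<RL$, delay $t$ is bad exactly when step $t$ is taken and step $t+1$ is not. Its weight is $\beta_t/c_1^S$, where $S=\{i(t),i(t+1)\}$. Delay 0 is bad exactly when step 1 is not taken. It has $S=\{1\}$ and weight $\beta_0/c_1^{S}$. By \eqref{eq:weights}, when delay $t$ is bad it adds $\lambda_i\beta_t$ to the charge of each $i\in S$.

\item \emph{Tolls.} For each step $t$, toll $t$ is bad exactly when $t$ is taken. Its weight is $\lambda_i\gamma/c_i^{\{i\}}$, where $i=i(t)$.

\item \emph{Penalties.} Consider each step $t$ and each agent $j\ne i(t)$ that has a later step, and let $t_j$ be the first such step. Include a situation that is bad exactly when $t_j$ is taken and $t$ is not. Its weight is $\lambda_iK/c_i^{\{i,j\}}$, where $i=i(t)$.
\end{enumerate}

Whether a step is taken is a nonconstant function of its mover's action. So every situation of the last three kinds can be taken to be a copy of some $\kappa_S$ with $|S|\le2$. In such a copy, the charge to an agent outside $S$ does not depend on that agent's own action. There are $O(R)$ situations and actions, and the weights are bounded independently of $R$. This proves C1 for a suitable $B$.

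\emph{Dominance.} Suppose, inductively, that the remaining profiles are exactly those at which steps $1,\dots,t-1$ are taken. Let $i=i(t)$, and let $t'$ be the largest action of $i$ below $t$. We show that $t$ strictly dominates $t'$. Fix any remaining actions of the other agents, and consider the change in $h_i^P/\lambda_i$ when $i$ switches from $t'$ to $t$.

The switch alters the status of step $t$ and of no other step. Delay $t-1$ stops being bad, which contributes $-\beta_{t-1}$. Delay $t$, if there is one, may become bad, which contributes at most $\beta_t$. Toll $t$ contributes $\gamma$. A penalty whose later step is $t$ is not bad before or after the switch, since its earlier step has been taken. A penalty whose earlier step is $t$ contributes $-K$ if its later step is taken, and 0 otherwise. Since $i$ has no steps strictly between $t'$ and $t$, we have $\pi_i(t')=y(t-1)_i$ in every stage. So among the stages, only the one containing $t$ is affected, and it contributes at most $\Delta$.

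There are two cases. If some other agent $j$ has taken a step later than $t$, then it has taken $t_j$, and the total change is at most
\[
\Delta+\beta_t+\gamma-K<0.
\]
Otherwise, every other agent plays its largest action below $t$. In the stage containing $t$, the switch then changes the profile of $\sigma_r$ from $y(t-1)$ to $y(t)$, and contributes exactly $g_t$. By \eqref{eq:beta}, the total change is at most
\[
g_t+\beta_t-\beta_{t-1}+\gamma=-\gamma<0.
\]
So $t'$ can be deleted, which completes the induction. After $RL$ deletions only $x^+$ remains. This proves C2.

\emph{The harm.} At $x^-$, every stage is at the start of its walk, and the only other bad situation is delay 0. This proves C3, after enlarging $B$ if necessary. At $x^+$, every stage is at the end of its walk, and every toll is bad. Each agent $i$ has at least $R$ tolls. Each of them adds $\lambda_i\gamma$ to its charge and $\lambda_i\gamma/c_i^{\{i\}}$ to the joint harm. All other contributions are nonnegative, so C4 holds for a suitable $\eta>0$.
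\end{proof}

\begin{example}\label{ex:numbers}
Take the BCH rule with $n=2$, and the walk of Example~\ref{ex:plants} with weight 1. This walk already visits every profile and has movers $1,2,1,2$, so it needs no modification. We have $(g_1,g_2,g_3,g_4)=(1,0,-1,-1)$ and $\gamma=\frac18$. We can take $(\beta_0,\beta_1,\beta_2,\beta_3)=(\frac32,\frac14,0,\frac34)$ and $K=3$. Each agent has $2R+1$ actions, and the total weight is
\[
R+\tfrac52R+\tfrac12R+3(4R-1)=16R-3.
\]
If both agents choose action 0, the bad outcome has probability $3/(32R-6)$. At the only profile at which each agent minimizes the expected harm that it causes, this probability is $R/(32R-6)>1/32$.
\end{example}

\end{document}
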